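# A Sharp Forgetting Threshold for Rank-One PETRELS with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convergence guarantee of PETRELS-ADMM assumes that the iterates and the estimated coefficients stay bounded. We study how far such a guarantee can hold without this assumption. The data form a noiseless rank-one stream in dimension $n\ge3$. The generating vector has no zero entry, the coefficients are bounded away from zero and infinity, and each entry is observed independently with probability $p\in(0,1)$. For PETRELS, the least-squares core of the algorithm, there is a sharp threshold in the forgetting factor $\lambda$. If $\lambda<1-p(1-p)$, the true subspace is recovered almost surely from every nonzero initialization. If $\lambda>1-p(1-p)$, a Gaussian initialization leads to a coordinate axis with positive probability, and the normalized iterates are not even asymptotically stationary. Convergence to a wrong axis persists for every positive weight of the $\ell_1$ outlier penalty.

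## I. Setting and Main Results

### A. Model and Iteration

Fix $p\in(0,1)$ and $\mathbf v\in\mathbb R^n$ with no zero entry. The data are $\mathbf x_t=z_t\mathbf v$, where $0<z_-\le|z_t|\le z_+$. The *mask* $\Omega_t\subset[n]$ of observed entries contains each index independently with probability $p$. Masks are independent over time and independent of $(z_t)$. Let $\mathbf P_t$ be the projection onto the coordinates in $\Omega_t$.

Given $\mathbf u_0\ne\mathbf 0$, $R_0>0$, $\lambda\in(0,1]$ and $\rho\in(0,\infty]$, consider

$$(w_t,\mathbf s_t)\in\operatorname*{argmin}_{w,\mathbf s}\ \|\mathbf P_t(\mathbf u_{t-1}w+\mathbf s-\mathbf x_t)\|_2^2+\rho\|\mathbf s\|_1,\tag{1}$$

$$\mathbf u_t=\operatorname*{argmin}_{\mathbf u}\ \lambda^tR_0\|\mathbf u-\mathbf u_0\|_2^2+\sum_{i=1}^t\lambda^{t-i}\beta_i\|\mathbf P_i(\mathbf uw_i+\mathbf s_i-\mathbf x_i)\|_2^2,\tag{2}$$

with $w_t=0$ when $\mathbf P_t\mathbf u_{t-1}=\mathbf 0$.

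For $\beta_i=|\Omega_i|/n$, this is the PETRELS-ADMM iteration analyzed in the supplement of [1], with the usual initial term of recursive least squares. For $\beta_i=1$ and $\rho=\infty$, it is PETRELS [2]. Both choices of $\beta_i$ are allowed below.

We call $\rho\ge2z_+\|\mathbf v\|_2$ the *least-squares case*, since then $\mathbf s_t=\mathbf 0$. This case also describes an ideal outlier rejection stage. If independently placed outliers are all detected and treated as missing, then $p$ is the probability that an entry is observed and clean.

### B. Main Results

For $1\le k\le n-1$, put

$$q_k=1-p(1-p)^k.$$

Let $\mathbf v_I$ denote $\mathbf v$ with the entries outside $I$ set to zero.

**Theorem 1** (Wrong limits). *Let $\rho\in(0,\infty]$, let $I\subset[n]$ have size $k\in[1,n-1]$, and let $q_k<\lambda\le1$. Suppose that*

$$M<u_{0,i}/v_i<1.1M\quad(i\in I),\qquad -2<u_{0,j}/v_j<-1\quad(j\notin I).\tag{3}$$

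*The following holds with probability tending to one as $M\to\infty$, uniformly over (3). No entry of $\mathbf u_t$ ever changes sign, and*

$$\max_{j\notin I}|u_{t,j}|\Big/\min_{i\in I}|u_{t,i}|\to0.$$

*If $\lambda<1$ or $k=1$, then also $\mathbf u_t/\|\mathbf u_t\|_2\to\mathbf v_I/\|\mathbf v_I\|_2$.*

**Corollary 1.** *In Theorem 1, the following can be added to the conclusion.*

1. *$\sup_t|w_t|\,\|\mathbf u_{t-1}\|_2=\infty$.*
2. *If $k=1$, then $\|\mathbf u_{t+1}-\mathbf u_t\|_2\to0$.*
3. *In the least-squares case with i.i.d. $z_t$, the expected loss $f(\mathbf u)=\mathbb E\min_w\|\mathbf P_1(\mathbf uw-\mathbf x_1)\|_2^2$ satisfies $\inf_t\|\nabla f(\mathbf u_t/\|\mathbf u_t\|_2)\|_2>0$.*

**Theorem 2** (Global convergence). *In the least-squares case, let $n\ge3$ and $0<\lambda<q_1$. For every $\mathbf u_0\ne\mathbf 0$, almost surely $\mathbf u_t$ converges to a nonzero multiple of $\mathbf v$. The convergence is eventually exponential.*

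The set (3) is open. Hence, for $n\ge3$, rank-one PETRELS with a Gaussian initialization succeeds with probability one if $\lambda<1-p(1-p)$, and with probability less than one if $\lambda>1-p(1-p)$. The threshold does not depend on $n$ or $\mathbf v$.

The mechanism is as follows. A small entry with the wrong sign is held in place by its large least-squares weight. That weight is replenished when the entry is observed and the dominant entry is not, which has probability $p(1-p)$. During a wait of $G$ steps, the weight decays by the factor $\lambda^G$. The threshold is the point at which $\mathbb E\lambda^{-G}$ becomes infinite.

### C. Related Work

Chi, Eldar and Calderbank [2, Sec. V] establish global convergence of PETRELS under full observation. Under partial observation, they assert convergence to a stationary point and leave global convergence open; see also the survey [3]. In the model above, Theorems 1 and 2 settle this question for every $\lambda\ne q_1$.

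The analysis in [1] follows [4] and assumes bounded iterates and coefficients. Our example does not contradict that conditional result. By Corollary 1, however, the assumption does not follow from boundedness of the data, even after rescaling the iterates. Without it, stationarity of the estimated subspace can fail. Other guarantees concern a simplified and safeguarded PETRELS on finite time horizons [5], a regularized tracker [6], or a different algorithm [7].

Two earlier ideas are used here. Dai, Milenkovic and Kerman [8, Sec. III-D] give a $3\times3$ batch example in which a barrier blocks continuous gradient descent, and they observe attraction to singular points in simulations. The initialization (3) has the same shape as theirs. A random discrete iteration can jump over such barriers, and our results determine when it must. Also, rank-one alternating minimization from a positive start is a consensus process [9], [10]. We use that viewpoint, but the main work in Theorem 2 is to reach the correct sign pattern.

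*Notation.* We condition on $(z_t)$. Constants $c,C>0$ depend only on $n,\mathbf v,p,\lambda,z_\pm,\rho,R_0$ and may change from line to line. A superscript $+$ denotes the value after one step, and $\mathcal F_t$ is generated by the first $t$ masks. Every mask has probability at least $p_0=\min(p,1-p)^n$. For $\lambda<1$, we write $\kappa_k=\log q_k/\log\lambda$.

## II. Proof of Lemma 1

As in [9], [10], we divide the estimate entrywise by the truth. Define

$$y_j=\frac{u_{t,j}}{v_j},\qquad R_j=\lambda^tR_0+\sum_{i\le t:\ j\in\Omega_i}\lambda^{t-i}\beta_iw_i^2,\qquad S_j=R_jy_j,\qquad Q_j=R_jy_j^2.$$

Put $\omega_j=v_j^2$ and $\mu_j=\omega_jy_j$. For the step with mask $\Omega=\Omega_t$, put $h=w_t/z_t$ and $\gamma=\beta_tz_t^2$. There is a constant $\Gamma$ with $\Gamma^{-1}\le\gamma\le\Gamma$ whenever $\Omega\ne\emptyset$. A set of indices is *pure* if its entries $y_j$ are nonzero and have a common sign.

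**Lemma 1.** *If $j\notin\Omega$, or if $\mathbf y$ vanishes on $\Omega$, then $y_j^+=y_j$ and $R_j^+=\lambda R_j$. There are constants $\phi_0\in(0,1]$ and $\nu\ge1$ such that, in the remaining cases, the following properties hold.*

(P-1) *There are $\phi_j\in[\phi_0,1]$, all equal to $1$ in the least-squares case, such that*

$$h=\frac{\sum_\Omega\phi_i\omega_iy_i}{\sum_\Omega\phi_i\omega_iy_i^2},\qquad R_j^+=\lambda R_j+\gamma h^2,\qquad y_j^+=y_j+\frac{\phi_j\gamma h(1-hy_j)}{R_j^+}.\tag{4}$$

*Equivalently, $S_j^+=\lambda S_j+\gamma h\chi_j$, where $\chi_j=\phi_j+(1-\phi_j)hy_j$.*

(P-2) *$|h|\le\nu/\max_\Omega|y_i|$. If $\Omega$ is pure, then $1/h$ is a convex combination of its entries.*

(P-3) *Let $G\subset\Omega$ be pure, and suppose that $|y_i|\le\tau\max_G|y|$ on $\Omega\setminus G$, with $\tau\le1/(2\nu)$. Then $1/h=\theta(1+O(\tau))$, where $\theta$ is a convex combination of the entries of $G$. If the entries of $\Omega\setminus G$ have the opposite sign, then $|1/h|\ge|\theta|$.*

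(P-4) *If $h\ne0$, each observed $y_j$ moves the fraction $\phi_j\gamma h^2/R_j^+<1$ of the way to $1/h$. Singleton masks leave $\mathbf y$ unchanged, and $\mathbf y$ never becomes $\mathbf 0$.*

(P-5) *$Q_j^+\le\lambda Q_j+\Gamma\nu^2$.*

*Proof.* Let $r_j=x_j-u_jw=z_tv_j(1-hy_j)$. Optimality in $\mathbf s$ gives $r_j-s_j=\phi_jr_j$, with $\phi_j=\min\{1,\rho/(2|r_j|)\}$. The minimum in (1) is at most $\|\mathbf x\|_2^2$. Thus $|r_j|\le\|\mathbf x\|_2+\|\mathbf x\|_2^2/\rho$, which bounds $\phi_j$ from below. A nonzero $s_j$ makes the objective exceed $\rho^2/4$, which is impossible in the least-squares case.

Optimality in $w$ gives $\sum_\Omega\phi_jr_ju_j=0$. Together with the normal equations of (2), this proves (P-1).

Take $\nu=\sum_i\omega_i/(\phi_0\min_i\omega_i)$. Then (P-2) follows from (4). In (P-3), the indices outside $G$ change the numerator and denominator of $h$ by relative amounts at most $\nu\tau$ and $\nu\tau^2$. Entries of opposite sign reduce the magnitude of the numerator and increase the denominator.

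The first two assertions of (P-4) are read from (4). If $h=0$, then $\mathbf y$ does not move. Otherwise some observed entry has the sign of $h$, and that entry stays nonzero.

Finally, the Cauchy–Schwarz inequality gives

$$Q_j^+=\frac{(\lambda S_j+\gamma h\chi_j)^2}{\lambda R_j+\gamma h^2}\le\lambda Q_j+\gamma\chi_j^2,$$

and $|\chi_j|\le\nu$. ∎

For $\lambda<1$, we put $K=2\Gamma\nu^2/(1-\lambda)$, so that $Q_j(t)\le\lambda^tQ_j(0)+K/2$.

## III. Proof of Theorem 1

Let $J=[n]\setminus I$. As long as the initial signs persist, write

$$a=\min_Iy_i,\qquad A=\max_Iy_i,\qquad b=\max_J|y_j|,\qquad \eta=b/a.$$

An index $j\in J$ is *refreshed* when $j\in\Omega\subset J$. This has probability $1-q_k$.

**Stage I: One step.** Suppose that the signs are the initial ones and $\eta\le2/M$, with $M$ large. We make three claims.

(C-1) If $\Omega$ meets $I$, then $a\le1/h\le A+Cb\le2A$. Consequently, $a^+\ge a$ and $A^+\le A+Cb$ for every mask.

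(C-2) For $j\in J$, we have $S_j^+\le\lambda S_j-c/b$ if $j$ is refreshed, and $S_j^+\le\lambda S_j+\Gamma/a$ otherwise.

(C-3) If the signs survive the step, then $b^+\le b$. If moreover $\Omega=[n]$, then

$$\frac1{b^+}\ge\frac1b+\frac{c}{A(1+\max_JQ_j)}.\tag{5}$$

Claim (C-1) follows from (P-3) and (P-4). At a refresh, $h\le-1/b$ and $\chi_j\ge\phi_0$. If $\Omega$ meets $I$, then $0<h\le1/a$ and $\chi_j\le1$. This gives (C-2).

For (C-3), masks inside $J$ only form convex combinations, and other masks move observed negative entries upward. Under the full mask,

$$\frac1{|y_j^+|}-\frac1{|y_j|}\ge\frac{y_j^+-y_j}{y_j^2}\ge\frac{ch}{R_j^+y_j^2}\ge\frac{c}{A(1+Q_j)}.$$

In particular, $\eta$ is nonincreasing until a sign changes, and only entries in $J$ can be the first to change sign.

**Stage II: The case $\lambda<1$.** Here $\kappa_k>1$. Fix $\sigma\in(1/\kappa_k,1)$. Let $G_{j,t}$ be the number of consecutive steps after time $t$ in which $j$ is not refreshed. Then $\mathbb P(\lambda^{-G_{j,t}}>x)\le x^{-\kappa_k}$.

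By the strong law and union bounds, with probability tending to one the following hold for all $t\ge0$:

- at least $p^nt/2-M$ of the first $t$ masks are full;
- a full mask occurs in $(t,t+\sqrt{t+M}]$;
- $\lambda^{-G_{j,t}}\le(t+M)^\sigma$ for all $j\in J$.

On this event, we prove by induction that the signs persist and $A\le2a$. Assume both through time $t$. Since $Q_j\le C$ on $J$, inequality (5) shows that each full mask increases $1/\eta$ by at least $c$. Therefore

$$\eta_s\le C/(s+M),\qquad s\le t.\tag{6}$$

Fix $j\in J$. Let $s\le t+1$ be its last refresh time, or $0$ if there is none, and put $s'=\max(s-1,0)$. By (C-2) and (3),

$$S_j(t+1)\le-\frac{c\lambda^{t+1-s}}{b_{s'}}+\frac{\Gamma}{(1-\lambda)a_{s'}}.$$

This is negative for large $M$, because $\lambda^{-(t+1-s)}\eta_{s'}\le C(s+M)^{\sigma-1}$. Hence the signs persist.

Next put $d=A/a-1$. Every step satisfies $d^+\le d+C\eta$. After time $\sqrt M$, we have $Q_i\le K$ on $I$. From then on, a full mask moves each entry of $I$ at least a fraction $c$ of the way to the common point $1/h\in[a,A+Cb]$. At such a step,

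$$d^+\le(1-c)(d+C\eta).$$

By (6), $d$ grows by at most $C/\sqrt M$ before the first of these contractions. It grows by at most $C/\sqrt{s+M}$ between a contraction at time $s$ and the next one. Thus $d\le0.1+C/\sqrt M<1$, which completes the induction. The same recursion gives $d\to0$. Together with (6), this proves the theorem for $\lambda<1$.

**Stage III: The case $\lambda=1$.** Let $N_j(t)$ count the refreshes of $j$. Up to and including a first sign change, (C-2) gives

$$S_j(t)\le-R_0-cN_j(t)+\Gamma t/M.$$

By the strong law, $\sup_tt/(R_0+cN_j(t))$ is almost surely finite. Hence the signs persist forever with probability tending to one.

Let $\bar A$ be the running maximum of $A$. Each observation of $i\in I$ made so far has added at least $1/(4\Gamma\bar A^2)$ to $R_i$. At its $m$-th observation, $y_i$ can pass $\bar A$ only if $h<1/\bar A$. The fraction in (P-4) is then at most $4\Gamma^2/m$, so $\bar A$ grows by at most $Cb/m$. It follows that $A_t\le C(M+\log t)$.

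Also $Q_j(t)\le Ct$ on $J$ for $t\ge1$. By (5), a full mask at time $t$ increases $1/b$ by at least $c/(t(M+\log t))$. Full masks have positive density, so these increments have an infinite sum. Thus $b\to0$, while $a\ge M$. ∎

## IV. Proof of Corollary 1

We work on the events constructed in Section III.

The mask $J$ occurs infinitely often, and each time $|w_t|\ge z_-/b$. Since $\|\mathbf u\|_2\ge ca$ and $\eta\to0$, the first assertion follows.

If $k=1$, every step changes every entry by at most $Cb$. For $\lambda=1$, we have shown that $b\to0$. For $\lambda<1$, the same follows from (5) and $A_t\le C(M+t)$.

For the third assertion, $f$ is smooth where $\mathbf u$ has no zero entry, and

$$\langle\nabla f(\mathbf u),\mathbf u_J\rangle=2\,\mathbb E\Big[z_1^2h\sum_{j\in\Omega\cap J}\omega_j|y_j|(1-hy_j)\Big].$$

Masks inside $J$ contribute zero, by the normal equation. All other masks contribute nonnegative terms, and the full mask contributes at least $cb/A$. Since $\|\mathbf u_J\|_2\le Cb$ and $\|\mathbf u\|_2\ge cA$, we get $\|\mathbf u\|_2\|\nabla f(\mathbf u)\|_2\ge c$. By scale invariance of $f$, the left side equals $\|\nabla f(\mathbf u/\|\mathbf u\|_2)\|_2$. ∎

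## V. Proof of Theorem 2

From here through Section VIII, $\phi_j=1$ and $\lambda<q_1$. Hence $1>\kappa_1>\dots>\kappa_{n-1}>0$. After a deterministic time, $Q_j\le K$ for all $j$, and we consider only such states. We write $h(G)$ for the value of $h$ under the mask $G$.

The entries of $\mathbf y$ may have arbitrary signs and widely different magnitudes. We organize them with the following definitions.

- A state is *fresh* if $Q_j\ge\lambda^n/\Gamma$ for all $j$.
- A *sweep* is the sequence of masks $\{1\},\dots,\{n\}$. It leaves $\mathbf y$ unchanged, and it produces a fresh state if no entry is zero.
- A *tie* is a pair $\{i,i'\}$ with $-\mu_i/\mu_{i'}\in[1/2,2]$.
- A *layering* is an ordered partition $B_1,\dots,B_L$ of $[n]$ into pure sets and ties.

For a layering, put

$$a_l=\min_{B_l}|y_j|,\qquad b_l=\max_{B_l}|y_j|,\qquad \eta_l=b_{l+1}/a_l\quad(1\le l<L),\qquad\eta_0=\eta_L=0.$$

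A state with a layering is *$\epsilon$-layered* if it is fresh and every $\eta_l\le\epsilon$.

The *type* of a layering consists of its number of ties and the sequence $(|B_1|,\dots,|B_L|)$. One type is *better* than another if it has fewer ties, or equally many ties and a lexicographically larger sequence. There are finitely many types. The best is a single pure layer, and all others have $L\ge2$ because $n\ge3$.

**Lemma 2.** *For every $\epsilon\in(0,1)$ there is $N$ such that, from any state, some sequence of at most $N$ masks leads to an $\epsilon$-layered state.*

**Lemma 3.** *For every $\epsilon'\in(0,1)$ there are $\epsilon\in(0,\epsilon']$ and $\pi>0$ with the following property. From any $\epsilon$-layered state with $L\ge2$, an $\epsilon'$-layered state of better type is eventually reached with probability at least $\pi$.*

These lemmas are proved in Sections VI and VII. Let $E$ be the event that $[n]$ is pure at some time. Apply Lemma 2 and then Lemma 3 a bounded number of times, choosing the parameters backwards. This gives $\mathbb P(E\mid\mathcal F_t)\ge c$ for all large $t$. By Lévy's zero–one law [11], $\mathbb P(E\mid\mathcal F_t)\to\mathbf 1_E$ almost surely. Hence $\mathbb P(E)=1$.

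Once $[n]$ is pure, the intervals spanned by the entries are nested, by (P-2) and (P-4). Let $[a,b]$ be the range of their magnitudes at that time. Every later full mask moves all entries at least a fraction $c(a/b)^2$ of the way to a common point. Full masks have positive density, so the intervals shrink exponentially to a nonzero point. ∎

## VI. Proof of Lemma 2

If $y_j=0\ne y_i$, the mask $\{i,j\}$ makes $y_j$ nonzero and leaves $y_i$ unchanged. We may therefore assume that no entry is zero. We use the *collapse* of Proposition 1 in Section VIII, which sends all entries of a set $G$ close to $1/h(G)$.

**Stage I: Comparable entries.** Suppose that the magnitudes in $G$ are within a factor $Z$ of each other. We claim that $G$ can be made pure or a tie in at most $F(Z)$ steps, for some function $F(Z)\ge Z$. Its magnitudes change by a factor at most $F(Z)$, and all other entries are unchanged.

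Assume that $G$ contains both signs, and put $\mu_*=\min_G|\mu_j|$. If $|\sum_G\mu_j|\ge\mu_*/2$, collapse $G$. Otherwise, if $|G|=2$, then $G$ is already a tie.

In the remaining case, choose $j$ so that $G'=G\setminus\{j\}$ still contains both signs. Then

$$s:=\Big|\sum_{G'}\mu_i\Big|\ge|\mu_j|-\frac{\mu_*}2\ge\frac{\mu_*}2.$$

By the Cauchy–Schwarz inequality,

$$\frac{\sum_{G'}\omega_i}{|h(G')|}\ge\frac{(\sum_{G'}|\mu_i|)^2}{s}\ge\frac{(s+2\mu_*)^2}{s}\ge|\mu_j|+3\mu_*.$$

A collapse of $G'$, with accuracy depending only on $Z$, therefore makes $|\sum_G\mu_i|$ at least the original $\mu_*$. We can then collapse $G$, which proves the claim.

**Stage II: Choice of scale.** Put $Z_1=2$ and $Z_{m+1}=F(Z_m^n)^2/\epsilon$. Sort the entries by magnitude. There are $n-1$ ratios of consecutive magnitudes, so one of the intervals $(Z_m,Z_{m+1}]$ with $m\le n$ contains none of them.

Cut the sorted list at the ratios exceeding $Z_{m+1}$. Apply Stage I to each part with $Z=Z_m^n$, and finish with a sweep. The result is $\epsilon$-layered. ∎

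## VII. Proof of Lemma 3

The layers disturb each other through a sum of heavy-tailed terms. In the spirit of the classical one-large-jump principle, we show that one useful large term has a fixed chance of arriving before the sum becomes significant.

We fix the partition and its labels (pure or tie), and reset the clock to $0$. Small constants $\epsilon_0,\alpha_0,\delta$ will depend only on the model. We then choose $\alpha\le\alpha_0$ in terms of $\epsilon'$, and finally $\epsilon$.

Call a tie $T$ *ripe* if $|h(T)|\ge\epsilon_0|S_i|$ for some $i\in T$. If $T=B_l$ is ripe at time $0$, freshness gives $|h(T)|\ge c\epsilon_0/b_l$. A collapse and a sweep then remove this tie and change magnitudes by a bounded factor, which proves the lemma. So assume that no tie is ripe at time $0$.

**Stage I: Stability of a layering.** An index $j$ is now *refreshed* if it belongs to $\Omega$, and $\Omega$ contains neither an index from an earlier layer nor the tie partner of $j$. The singleton mask $\{j\}$ always refreshes $j$.

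For $j\in B_l$, with the convention $1/a_0=0$, define

$$(\zeta_j,\bar\eta_j)=\begin{cases}(1/a_{l-1},\ \eta_{l-1}),&B_l\text{ pure},\\(1/a_{l-1}+\eta_l/b_l,\ \eta_{l-1}+\eta_l),&B_l\text{ a tie}.\end{cases}$$

We measure the disturbance by

$$\xi=\sum_j\frac{\zeta_j}{|S_j|},\qquad\Xi_t=\sum_{s=0}^t\xi_s.$$

The largest entry of $B_{l+1}$ has $|S_j|\le K/b_{l+1}$. Therefore

$$\eta_l\le K\xi.\tag{7}$$

Suppose that $\Xi_{t-1}\le\alpha_0$ and that no tie is ripe before time $t$. Then the following claims hold for $0\le s\le t$. They apply to any layering with no ripe tie at the starting time.

(C-4) No sign has changed, $a_l(t)\ge a_l(s)/2$, and $b_l(t)\le2b_l(s)$. In particular, $\eta_l(t)\le4\eta_l(s)$.

(C-5) Each tie $B_l$ is still a tie, and $|h(B_l)|\,b_l\le C\epsilon_0$, with $C$ independent of $\epsilon_0$.

(C-6) If $j$ belongs to a tie, or is not refreshed in $(s,t]$, then $y_j(t)/y_j(s)\in[1/2,2]$.

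(C-7) Suppose that the state at time $s$ is fresh. Let $t-g_j(t)$ be the last refresh time of $j$ in $(s,t]$, or $s$ if there is none. Then

$$\xi_t\le C\sum_j\bar\eta_j(s)\,\lambda^{-g_j(t)}.\tag{8}$$

*Proof.* We use induction on $t$. For $j\in\Omega$, we have $h^2/R_j\le\nu|h|/|S_j|$. Hence, when $|h|/|S_j|$ is small,

$$\frac{y_j^+}{y_j}=\frac{1+\gamma h/(\lambda S_j)}{1+\gamma h^2/(\lambda R_j)}=1+O\Big(\frac{|h|}{|S_j|}\Big).\tag{9}$$

Let $B_l$ be the first layer met by $\Omega$. An observed index $j$ in a later layer has $|h|\le\nu\zeta_j$, so its relative change is $O(\xi)$. For the indices in $B_l$, there are three cases.

(a) The set $\Omega\cap B_l$ is pure. Its indices are refreshed. By (P-3), (P-4) and (7), their entries stay in the interval they spanned, up to a relative error $O(\xi)$.

(b) The mask contains the tie $B_l=\{i,i'\}$, and $D=\mu_i+\mu_{i'}$ satisfies $|D|\le2\sum_{\Omega\setminus B_l}|\mu_j|$. Then $|h|\le C\eta_l/b_l$, so both relative changes are $O(\xi)$.

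(c) The mask contains the tie and $|D|$ is larger. Then $h$ has the sign of $D$, and $|h|\le\frac32|h(B_l)|$. As the tie is not ripe, both relative changes are $O(\epsilon_0)$, and $|hy_j|\le\frac32\epsilon_0K<1$ on $B_l$. By (4), both entries move in the direction of $D$. Thus $|D|$ increases by exactly $\omega_i|\Delta y_i|+\omega_{i'}|\Delta y_{i'}|$.

For pure layers, multiplying the factors $1+O(\xi)$ proves (C-4) and (C-6).

For a tie, take $\alpha_0\le\epsilon_0$. The steps outside case (c) move its entries by at most $C\alpha_0b_l(0)$ in total. Before time $t$ the tie is not ripe, so $|D|\le C\epsilon_0b_l(0)$. The last step preserves this bound up to the constant. The total increase of $|D|$ in case (c) is at most its final value plus its total decrease in the other steps. The entries therefore have total variation at most $C\epsilon_0b_l(0)$. This proves (C-4)–(C-6) for ties.

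Finally, $|S_j|\ge c/b_l(s)$ for $j\in B_l$ at time $s$. The same holds just after each refresh, because then $S_j$ and $h$ have the same sign and $|h|\ge c/b_l$. Since $R_j^+\ge\lambda R_j$, claim (C-6) gives

$$|S_j(t)|\ge c\lambda^{g_j(t)}/b_l(s).$$

Also $\zeta_j(t)b_l(s)\le C\bar\eta_j(s)$. This proves (8). □

**Stage II: Two favorable configurations.** Suppose that $\Xi_t\le\alpha$ and no tie is ripe before $t$. Call the state at time $t$ *favorable* if one of the following holds.

(F-1) Some tie is ripe.

(F-2) For some $l$, both $B_l$ and $B_{l+1}$ are pure, and some $j\in B_{l+1}$ satisfies $|y_j|\ge b_{l+1}/4$ and $|S_j|a_l\le\alpha^{-3}$.

We show that a number of masks bounded in terms of $\alpha$ and $\epsilon'$ leads from a favorable state to an $\epsilon'$-layered state of better type. By (C-4), all ratios $\eta_l$ are at most $4\epsilon$ at time $t$.

*Case (F-1).* Let $T=B_l=\{i,i'\}$, $m=b_l$ and $h=h(T)$, with

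$$\epsilon_0|S_i|\le|h|\le C\epsilon_0/m.$$

Apply the mask $\{i'\}$ exactly $k$ times, where $k$ is the least integer with $\lambda^k\le\epsilon_0^2$. Afterwards,

$$|S_i|\le\epsilon_0|h|,\qquad R_i\le C\epsilon_0|h|/m,\qquad|S_{i'}|\ge c/m.$$

Now apply $T$. By (9), the relative change of $y_{i'}$ is $O(\epsilon_0)$, while

$$|y_i^+|=\frac{|\lambda S_i+\gamma h|}{\lambda R_i+\gamma h^2}\ge\frac{cm}{\epsilon_0}.$$

For small $\epsilon_0$, the new entries satisfy $|y_i|\ge|y_{i'}|$ and $|\mu_i|\ge2|\mu_{i'}|$. We now fix $\epsilon_0$, requiring also that $\lambda+\Gamma K\epsilon_0^2\le\sqrt\lambda$. Later constants may depend on it.

If $l>1$, the enlarged entry stays far below the preceding layer, since

$$|y_i^+|\le\frac{C|h|}{R_i(t)}\le\frac C{|S_i(t)|}\le C\alpha\,a_{l-1}.$$

If now $|y_{i'}|\le\epsilon'|y_i|$, split $T$ into the pure layers $\{i\},\{i'\}$. Otherwise collapse $T$. This takes boundedly many steps and leaves both magnitudes comparable to $|y_i|$, because $c\le|h(T)y_i|\le\nu$.

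In both cases, all ratios at the old layer boundaries are at most $C(\alpha+\epsilon)\le\epsilon'$. After a sweep, the state is $\epsilon'$-layered and has one tie fewer.

*Case (F-2).* Write $a=a_l$ and $b=b_{l+1}$, and let $i\in B_l$ attain $a$. Let $\tau$ be small in terms of $\epsilon'$. Apply empty masks until $|S_j|\le\tau/a$, so that $R_j\le4\tau/(ab)$.

Then apply $\{i,j\}$, for which $1/h=y_i(1+O(\epsilon))$. The relative change of $y_i$ is $O(\epsilon)$. The entry $y_j^+$ has the sign of $y_i$, and

$$\frac{cb}{\tau+\epsilon}\le|y_j^+|\le2a.$$

Move $j$ into $B_l$, discard $B_{l+1}$ if it becomes empty, and sweep. All ratios are at most $C(\tau+\epsilon)\le\epsilon'$. The ties are unchanged, and the sequence of sizes has increased lexicographically.

It remains to show that a favorable state is reached with probability bounded from below.

**Stage III: Rounds and trials.** We divide time into rounds. This is only a device for the analysis and does not alter the random masks. Each round starts from a fresh state with a *trial*, in which we watch for a specified pattern of masks. The trial ends when the pattern is completed or violated. The round ends when the next sweep has occurred.

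We stop with a *win* at the first favorable state. We stop with a *loss* as soon as $\Xi_t>\alpha$, or when a round ends without a win and with $\Xi_t>\alpha/2$. Stage I applies up to and including the stopping time. That time is finite, because (7) and (C-4) give $\xi_t\ge a_2(0)/(4Kb_1(0))$.

If $B_l$ and $B_{l+1}$ are both pure, let $\kappa(l)=\kappa_{|B_1|+\dots+|B_l|}$. Otherwise let $\kappa(l)=\kappa_{n-1}$. At the start of a round, put

$$H=\max_{1\le l<L}\eta_l^{\kappa(l)}.$$

Let $l$ attain the maximum, and write $\eta=\eta_l$, $a=a_l$ and $b=b_{l+1}$ for the values at that time. Every ratio is at most $H$, and $H\le\eta^{\kappa_{n-1}}$ with $\eta\le4\epsilon$. There are three kinds of trial.

*(T-1) One of $B_l,B_{l+1}$ is a tie $T=\{i,i'\}$.* Let $m=|y_i|$ and $D=\mu_i+\mu_{i'}$. Let $j$ be the index of the other layer that attains $a$ or $b$. Under the mask $\{i,j\}$,

$$1-hy_i=\frac{\omega_jy_j(y_j-y_i)}{\omega_iy_i^2+\omega_jy_j^2}.$$

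One of $|hy_i|$ and $|1-hy_i|$ is of order one, and the other is of order $\eta$. As $R_i^+\le C/m^2$, this mask changes $D$ by at least $c\eta m$. By either using it or omitting it, we can ensure that $|D|\ge c\eta m$.

The pattern then repeats the mask $T$ until a tie is ripe. Before that happens, $h^2\le\epsilon_0^2KR_i$, and so $R_i^+\le\sqrt\lambda R_i$. By (4) and case (c) of Stage I, the $s$-th repetition multiplies $|D|$ by at least $c\lambda^{-s/2}$. After $s$ repetitions,

$$Cm\ge|D|\ge\eta m\,c^{s+1}\lambda^{-s(s+1)/4}.$$

The pattern therefore has length at most $C\sqrt{\log(1/\eta)}$. By (8), over this many steps $\Xi$ grows by at most $CH\lambda^{-C\sqrt{\log(1/\eta)}}\le\alpha/2$. Hence the round is won with probability at least

$$p_0^{C\sqrt{\log(1/\eta)}}\ge\eta^{\kappa_{n-1}}=H.$$

In the other two trials, both layers are pure. We put $G=\{i\in B_l:|y_i|\le\eta^{-\delta}a\}$.

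*(T-2) $\max_G|y_i|\ge16\nu a$.* The pattern is a collapse of $G$ with relative accuracy $1/2$. Its length $k$ is at most $C+C\delta\log(1/\eta)$. Choose $\delta$ so that, for small $\eta$,

$$(\lambda p_0)^k\ge\eta^{\kappa_{n-1}/2}\ge H^{1/2}.$$

By (8), the pattern increases $\Xi$ by at most $CH^{1/2}\le\alpha/2$. By (P-2), it leaves every entry of $B_l$ with magnitude at least $8a$. Thus, with probability at least $H^{1/2}$, either the round is won or the collapse is completed and $\eta_l$ falls to at most $\eta/8$.

*(T-3) $\max_G|y_i|<16\nu a$.* Let $j\in B_{l+1}$ attain $b$. Let $k$ be the largest integer with $\lambda^{-k}\le\alpha^2/\eta$. The pattern is that $j$ is not refreshed for $k$ steps. Its probability is $\lambda^{\kappa(l)k}\ge H$.

Conditional on this pattern, the $k$ masks are independent, and each singleton $\{i\}$ with $i\ne j$ has probability at least $p_0$. With conditional probability at least $1-nk(1-p_0)^{\sqrt k}\ge1/2$, each of these singletons occurs in every window of $\lceil\sqrt k\rceil$ steps. We show that the round is then won.

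By (8), the increase of $\Xi$ during the trial is at most

$$C\alpha^2+CHk\lambda^{-\sqrt k}\le\alpha/2.\tag{10}$$

So there is no loss, and we may assume that no tie becomes ripe. At the end of the trial, (C-4) and (C-6) give $|y_j|\ge b/2\ge b_{l+1}/4$. Whenever $j$ was observed, $|h|\le2\nu/a$. Therefore

$$|S_j|\le\lambda^kK/b+C/a\le C\alpha^{-2}/a.\tag{11}$$

We also need $a_l\le32\nu a$ at the end. If $G=B_l$, this follows from (C-4). Otherwise, apply Stage I from the start of the round to the finer layering in which $B_l$ is replaced by $B_l\setminus G$ followed by $G$. Its one new ratio is at most $16\nu\eta^\delta$. By (8) and induction over the steps, its accumulated disturbance is at most the bound (10) plus $C\eta^\delta k\lambda^{-\sqrt k}$, which is less than $\alpha_0$. Claim (C-4) for the layer $G$ gives the required bound.

With (11), we obtain $|S_j|a_l\le C\alpha^{-2}\le\alpha^{-3}$, which is (F-2). The round is thus won with probability at least $H/2$.

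**Stage IV: Comparison of wins and losses.** Let $H_r$ be the value of $H$ in round $r$. All sums run over the rounds that take place.

In a round of kind (T-1) or (T-3), $H_r$ is at most twice the conditional probability of winning in that round. In a round of kind (T-2), conditionally on the past,

$$H_r\le\mathbb P(\text{win in round }r)+H_r^{1/2}\,\mathbb P(\text{collapse completed in round }r).$$

After a collapse is completed at boundary $l$, claim (C-4) keeps $\eta_l$ at or below half of its value at the start of that round. The sum of $H_r^{1/2}$ over completed collapses is therefore bounded by geometric series with total $C\epsilon^{\kappa_{n-1}/2}$. Since at most one round is won,

$$\mathbb E\sum_rH_r\le2\,\mathbb P(\text{win})+C\epsilon^{\kappa_{n-1}/2}.\tag{12}$$

Let $Y_r$ be the increase of $\Xi$ in round $r$, truncated at $1$. Each step of a trial violates its pattern with probability at least $p_0$. The wait for a sweep has bounded mean. Thus every round has conditional expected length at most $C$.

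Apply Proposition 2 to each term of (8). For a ratio between two pure layers, use the exact refresh probability. For any other ratio, use the lower bound $1-q_{n-1}$ given by singleton masks. The conditional expectation of $Y_r$ is then at most $CH_r$.

Initially $\xi_0\le C\epsilon\le\alpha/4$, so a loss forces $\sum_rY_r\ge\alpha/4$. By (12),

$$\frac\alpha4\big(1-\mathbb P(\text{win})\big)\le C\,\mathbb P(\text{win})+C\epsilon^{\kappa_{n-1}/2}.$$

For small $\epsilon$, this gives $\mathbb P(\text{win})\ge c\alpha$. The bounded sequence of masks from Stage II then follows with probability bounded from below. ∎

## VIII. Technical Propositions

**Proposition 1** (Collapse). *Let $Z\ge2$ and $0<\tau\le1/2$. Suppose that $h=h(G)$ satisfies $|hy_j|\ge1/Z$ for all $j\in G$. Then some sequence of at most $C\log(Z/\tau)$ masks brings every entry of $G$ within relative error $\tau$ of $1/h$, and leaves all other entries unchanged.*

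*Proof.* Apply $k-1$ empty masks and then $G$. For $j\in G$,

$$hy_j^{\rm new}=\frac{1+\lambda^kS_j/(\gamma h)}{1+\lambda^kR_j/(\gamma h^2)}.$$

Since $|S_j/h|\le KZ$ and $R_j/h^2\le KZ^2$, it suffices to have $\lambda^k\le c\tau/Z^2$. ∎

**Proposition 2** (Truncated disturbance). *Suppose that an index is refreshed by a fixed family of masks of total probability at least $1-q$, where $\lambda<q<1$. Put $\kappa=\log q/\log\lambda$. Let $t_0\le t_1$ be stopping times, and define $g(t)$ as in (C-7) with $s=t_0$. For every $\mathcal F_{t_0}$-measurable $x\in(0,1]$,*

$$\mathbb E\Big[\min\Big\{1,\ x\sum_{t=t_0}^{t_1}\lambda^{-g(t)}\Big\}\,\Big|\,\mathcal F_{t_0}\Big]\le C_{q,\lambda}\,x^\kappa\,\mathbb E[t_1-t_0+1\mid\mathcal F_{t_0}].$$

*Proof.* Let $G_s$ be the number of consecutive steps without a refresh after time $s$. Grouping the terms according to $s=t-g(t)$ gives

$$\sum_{t=t_0}^{t_1}\lambda^{-g(t)}\le\frac1{1-\lambda}\sum_{s=t_0}^{t_1}\lambda^{-G_s}.$$

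The event $\{t_0\le s\le t_1\}$ belongs to $\mathcal F_s$, and $G_s$ is independent of $\mathcal F_s$. Since $\min\{1,\cdot\}$ is subadditive, it remains to note that

$$\mathbb E\min\{1,x\lambda^{-G_s}\}\le\sum_{g\ge0}q^g\min\{1,x\lambda^{-g}\}\le C_{q,\lambda}\,x^\kappa.$$

For the last inequality, split the sum where $\lambda^g$ passes $x$, and use $q/\lambda>1$. ∎

## IX. Additional Remarks

### A. Size of the Threshold

Since $q_1\ge3/4$, Theorem 2 applies for every $p\in(0,1)$ when $\lambda<3/4$. In contrast, $\lambda=0.98$ admits wrong limits for every $p\in[0.021,0.979]$, and $\lambda=1$ admits them for every $p\in(0,1)$.

Perfect outlier rejection does not remove them. With 90% of the entries observed and outlier densities from 5% to 40%, as in the supplement of [1], the rank-one threshold lies between $0.75$ and $0.88$.

For a flat vector $\mathbf v$ and $k=1$, the wrong limit has squared cosine $1/n$ with the truth. By Corollary 1, the variation $\|\mathbf u_{t+1}-\mathbf u_t\|_2$, which is plotted in [1] as evidence of convergence, still tends to zero.

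### B. Limitations

The results concern rank one and noiseless data, and the value $\lambda=q_1$ is left open. Theorem 2 does not cover small $\rho$. Its condition $n\ge3$ is necessary, since for $n=2$ an initialization orthogonal to $\mathbf v$ never moves. Variants that add a persistent penalty on $\mathbf u$ or $w$, or that skip ill-conditioned samples, are different iterations. Finally, the failure probability from a Gaussian start is shown only to be positive, and it may be very small.
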